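\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EI}{\mathrm{EI}}
\newcommand{\EIm}{\mathrm{EI}_{\max}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\bm{P}}
\newcommand{\hP}{\widehat{\bm{P}}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bE}{\bm{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\rs}{\mathrm{s}}
\newcommand{\ri}{\mathrm{i}}

\title{Sharp Ky Fan Norm Bounds for the Effective Information\\
of Coarse-Grained Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

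\begin{document}
\maketitle

\begin{abstract}
Causal emergence is measured through the largest effective information (EI) that a Markov chain attains under coarse-graining. Singular values have been proposed as a substitute for the search over all coarse-grainings. We determine how much EI they guarantee, up to an absolute additive constant and without assuming a spectral gap.
Every symmetric transitional probability matrix $\bP$ has, for each $k$, a coarse-graining with EI at least $\frac1k\|\bP\|_{(k)}\log k-C_0$, where $\|\cdot\|_{(k)}$ is the Ky Fan $k$-norm.
Every transitional probability matrix has a coarse-graining with at most $k$ classes and EI at least $\frac1k\|\hP\|_{(k,2)}^2\log(k/\log 2k)-22$, where $\hP$ is $\bP$ with each row divided by the square root of its sum.
After maximization over $k$, each bound is attained within its class of chains, up to an absolute constant, for every admissible list of singular values.
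We also prove the conjecture of Zhang \textit{et al.} that $\EI(\bP)\le\log\sum_j\sigma_j^p$ for $0<p<2$.
Finally, any rule that chooses the number of classes from unitarily invariant norms, or from their dual continuations, loses $(\frac12-o(1))\log n$ bits of EI on some symmetric $n$-state chain.
\end{abstract}

\section{Introduction}

Causal emergence was introduced by Hoel, Albantakis, and Tononi \cite{HAT} in 2013. It occurs when merging the states of a Markov chain into classes increases the effective information (EI), the mutual information between a uniform intervention and its effect. Hoel (2017) \cite{Hoel} interpreted such coarse-grainings as codes for a noisy channel. The quantity of interest is thus $\EIm(\bP)$, the largest EI of a coarse-graining of the transitional probability matrix (TPM) $\bP$.

Since there are exponentially many coarse-grainings, several authors have turned to the spectrum.
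Griebenow, Klein, and Hoel (2019) \cite{GKH} gave a spectral clustering heuristic.
Zhang \textit{et al.} (2024) \cite{Zhang} proposed to measure emergence by the singular values of $\bP$, truncated at a visible cut-off. With $\Gamma_p=\sum_j\sigma_j^p$ and $0<p<2$, they proved $\log\Gamma_p-\log n\le\EI(\bP)\le\frac2p\log\Gamma_p$ and conjectured $\EI(\bP)\le\log\Gamma_p$. Their lower bound is never positive, because $\Gamma_p\le n$.
Wei, Ding, and Wei (2024) \cite{WDW} sought to remove the need for a cut-off. They extended the Ky Fan $p$-$k$-norms to dual matrices. From experiments on a dumbbell chain, they proposed to take as the optimal classification number the $k$ that maximizes the infinitesimal part of the norm.

The closest rigorous results are the higher-order Cheeger inequalities.
Lee, Oveis Gharan, and Trevisan (2014) \cite{LOT} converted $k$ eigenvalues near one into $k$ nearly closed sets, and Li (2026) \cite{Li} obtained the optimal form. If a symmetric TPM has $k$ eigenvalues at least $1-\delta$, there are $k$ disjoint sets with exit probability $O(\sqrt{\delta\log k})$. This is informative only when $\delta=O(1/\log k)$, and the logarithm cannot be removed.

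These works leave open what the singular values imply about $\EIm$ when there is no cut-off and they are not close to one. We answer this question for every list of singular values. Over all symmetric TPMs with given singular values,
\begin{equation}\label{eq:main1}
\inf\EIm(\bP)=\max_k\ \frac{\sigma_1+\dots+\sigma_k}{k}\,\log k+O(1).
\end{equation}
Over all TPMs, of any size, whose normalized matrix $\hP$ has given non-zero singular values,
\begin{equation}\label{eq:main2}
\inf\EIm(\bP)=\max_k\ \frac{\sigma_1^2+\dots+\sigma_k^2}{k}\,\log\frac{k}{\log 2k}+O(1).
\end{equation}
Both error terms are bounded by absolute constants, and $\hP=\bP$ for doubly stochastic matrices. So the Ky Fan $p$-$k$-norms are the right objects, with $p=1$ for symmetric chains and $p=2$ in general. For instance, $k$ singular values at least $\frac12$ force $\frac12\log k-O(1)$ bits at some scale of a symmetric chain, although the Cheeger inequalities then give nothing.

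Two further results complete the picture. We prove the conjecture of Zhang \textit{et al.} in a stronger form. We also show that the singular values, even together with their infinitesimal parts, do not determine the number of classes that maximizes EI. Hence the rule of \cite{WDW} cannot be valid for all chains.

The proofs use several known devices. These are the spectral embedding and its spreading property \cite{LOT}, random coding and Fano's inequality \cite{CT}, Mat\'ern's hard-core thinning \cite{Matern}, the random partition of C\u{a}linescu, Karloff, and Rabani \cite{CKR}, and the nested projections of Perfect and Mirsky \cite{PM}. Sampling a code from a fractional solution is also the method of Barman and Fawzi \cite{BF}. The main difficulty here is that a single partition must serve as both encoder and decoder, and that every one of its classes receives the same weight in the intervention.

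Section~\ref{sec:pre} fixes notation. Section~\ref{sec:cg} turns a spectral embedding into a coarse-graining. Sections~\ref{sec:gen} and~\ref{sec:sym} prove \eqref{eq:main2} and \eqref{eq:main1}. Section~\ref{sec:ce} treats the conjecture and the classification number, and Section~\ref{sec:con} summarizes the results.

\section{Preliminaries}\label{sec:pre}

Logarithms have base two, and $V=\{1,\dots,n\}$. As in \cite{WDW}, a TPM $\bP$ is a non-negative matrix with unit column sums, so $P_{yx}$ is the probability of a step from $x$ to $y$. Then $\EI(\bP)=I(X;Y)$, where $X$ is uniform on $V$ and $Y$ is the next state.

\begin{definition}[\textbf{Coarse-Graining} \cite{Hoel,WDW}]
A coarse-graining is a partition $\pi$ of $V$ into non-empty classes. Its reduced TPM is
\[
P^\pi_{BA}=\frac1{|A|}\sum_{x\in A}\sum_{y\in B}P_{yx},\qquad A,B\in\pi .
\]
We write $\EI_{\le k}(\bP)$ for the maximum of $\EI(\bP^\pi)$ over partitions with at most $k$ classes, and $\EIm=\EI_{\le n}$. An optimal classification number is the number of classes of a partition attaining $\EIm$.
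\end{definition}

The Ky Fan norms are $\|\bm A\|_{(k,p)}=(\sum_{j\le k}\sigma_j^p)^{1/p}$ and $\|\bm A\|_{(k)}=\|\bm A\|_{(k,1)}$. We put
\[
\ell(k)=\log\frac{k}{\log 2k}\ge0 .
\]
Let $\omega_y=\sum_xP_{yx}$. The normalized matrix $\hP$ has entries $P_{yx}/\sqrt{\omega_y}$, with a zero row when $\omega_y=0$. The Cauchy--Schwarz inequality gives $\|\hP\bm f\|_2\le\|\bm f\|_2$, with equality for constant $\bm f$. So its largest singular value is one. The squared singular values of $\hP$ are known as principal inertia components \cite{Calmon}.

The next lemma gives all our upper bounds for coarse-grainings.

\begin{lemma}\label{lem:upper}
Let $\pi$ have $m$ classes. Let $\bm Q_1,\bm Q_2,\dots$ be non-negative vectors on $\pi$ whose sum $\bm Q$ is a probability vector. Suppose that each column $A$ of $\bP^\pi$ is a sum $\sum_i\bm t_i^A$ with $\bm0\le\bm t_i^A\le b_i\bm Q_i$. Then
\[
\EI(\bP^\pi)\le\frac1m\sum_{A}\sum_i\|\bm t_i^A\|_1\log b_i .
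\]
\end{lemma}
\begin{proof}
The mutual information is at most the mean relative entropy of the columns with respect to $\bm Q$. Apply the log-sum inequality \cite{CT} to each column.
\end{proof}

Let $\bE_j$ be the matrix that fixes the coordinates $1,\dots,j-1$ and averages the coordinates $j,\dots,n$. It is a symmetric TPM and an orthogonal projection of rank $j$, and the ranges increase with $j$. Hence, with $a_{n+1}=0$,
\begin{equation}\label{eq:nested}
\sum_{j=1}^n(a_j-a_{j+1})\bE_j\quad\text{has eigenvalues}\quad a_1,\dots,a_n .
\end{equation}

Dual numbers $a+b\epsilon$, with $\epsilon^2=0$, are ordered lexicographically. A dual TPM (DTPM) is a non-negative dual matrix $\bP=\bP_\rs+\bP_\ri\epsilon$ with unit column sums. Equivalently, $\bP_\rs+t\bP_\ri$ is a TPM for all small $t\ge0$. The dual continuation of a norm \cite{WDW} is
\[
\|\bP\|=\|\bP_\rs\|+\epsilon\lim_{t\downarrow0}\frac{\|\bP_\rs+t\bP_\ri\|-\|\bP_\rs\|}{t}.
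\]

\section{Spectral Coarse-Graining}\label{sec:cg}

This section builds a coarse-graining from an arbitrary orthonormal system. Singular vectors enter only in the next two sections.

\subsection{Definitions}

For unit vectors let $\angle(\bm u,\bm v)=\arccos|\langle\bm u,\bm v\rangle|$. This is a metric on lines, and $|\langle\bm u,\bm v\rangle|$ is $1$-Lipschitz for it in each argument.

\begin{definition}[\textbf{Frame}]
A $k$-frame consists of maps $F,g:V\to\R^k$ with $\sum_xF(x)F(x)^\top=\bm I_k$ and $\|g(y)\|_2=1$ for all $y$. We put $\nu(x)=\|F(x)\|_2^2$ and $V_+=\{x:\nu(x)>0\}$. For $x\in V_+$ and $y\in V$, we put
\[
\theta(x)=F(x)/\|F(x)\|_2,\qquad c(x,y)=|\langle\theta(x),g(y)\rangle| .
\]
For non-empty $\Omega\subseteq V_+$, let
\[
\E_\Omega f=\frac1{\nu(\Omega)}\sum_{x\in\Omega}\sum_{y\in V}\nu(x)P_{yx}f(x,y).
\]
\end{definition}

The total mass is $\nu(V)=k$. For a unit vector $\bm u$ we have $\sum_x\langle F(x),\bm u\rangle^2=1$, which gives the spreading property
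\begin{equation}\label{eq:spread}
\nu\{x\in V_+:|\langle\theta(x),\bm u\rangle|\ge t\}\le t^{-2}\qquad(t>0).
\end{equation}
Throughout, $k\ge2$ and $L=\log k$ whenever a frame is given.

\begin{definition}[\textbf{Cell System}]
A cell system of radius $\alpha$ on $\Omega$ is a partition of $\Omega$ into cells $C$, with unit vectors $\bm u_C$ called centers, such that $\angle(\theta(x),\bm u_C)\le\alpha$ for $x\in C$. It is of one of two kinds.
\begin{enumerate}
\item[(i)] The cells are singletons, $\bm u_{\{x\}}=\theta(x)$, and $\alpha=0$. We then put $\rho\equiv0$.
\item[(ii)] The cells are arbitrary and $g=\theta$ on $\Omega$. We then put $\rho(x,y)=\min\{1,\nu(y)/\nu(x)\}$ if $y$ lies in the cell of $x$, and $\rho(x,y)=0$ otherwise.
\end{enumerate}
\end{definition}

\begin{definition}[\textbf{Code}]
A code is a family $\cK$ of disjoint non-empty subsets of $V$, with a decoder $d:V\to\cK$ that is constant on each member. For $D\in\cK$, let $Y$ be the successor of a uniform state of $D$, and put
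\[
s(D)=\Pr(d(Y)=D),\qquad s_0(D)=\Pr(Y\in D,\ d(Y)=D).
\]
\end{definition}

\subsection{Properties}

Define $\chi(c)=1.02\,c$ for $0\le c<0.97$ and $\chi(c)=1$ for $0.97\le c\le1$. Thus $c\le\chi(c)\le1$.

\begin{proposition}\label{pro:core}
Let a TPM $\bP$, a $k$-frame, and a non-empty $\Omega\subseteq V_+$ be given.
\begin{enumerate}
\item[{\rm(i)}] For every cell system of radius $\alpha\le0.1$ on $\Omega$,
\[
\EI_{\le k}(\bP)\ge\E_\Omega\big[\chi(c)(L-\log L)+(1-40\alpha)\rho\log L\big]-\log\frac k{\nu(\Omega)}-22 .
\]
\item[{\rm(ii)}] Let $1\le\gamma\le k$ and $\beta>0$. Suppose $\gamma\,\nu\{x'\in\Omega:\angle(\theta(x),\theta(x'))\le\beta\}\le\frac14$ for all $x\in\Omega$. Then
\[
\EIm(\bP)\ge\E_\Omega\big[\mathbf 1\{\angle(\theta(x),g(y))<\beta/2\}\big]\log\frac{\gamma k}L-\log\frac k{\nu(\Omega)}-8 .
\]
\end{enumerate}
\end{proposition}

The proof needs two lemmas. The first passes from a code to a partition. States outside the code must also be placed in classes, and those classes may be useless as interventions. We therefore keep their number small.

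\begin{lemma}\label{lem:code}
Every code with $N\ge1$ members satisfies
\[
\EI_{\le2N}(\bP)\ge\frac1N\sum_{D\in\cK}\big[s(D)\log N-(s(D)-s_0(D))\log\log2N\big]-4 .
\]
\end{lemma}
\begin{proof}
Let $h=\lceil\log2N\rceil\le N$. Divide $\cK$ into $M=\lceil N/h\rceil$ groups of size at most $h$. Take as classes the members of $\cK$ and, for each group $\mathcal G$, the set $\{y\notin\bigcup\cK:d(y)\in\mathcal G\}$ if it is non-empty. The number $m$ of classes satisfies $N\le m\le N+M\le2N$.

Give each class $B$ a list $\mathcal L(B)\subseteq\cK$. For $B\in\cK$ the list consists of the value of $d$ on $B$, and otherwise it is the group defining $B$. Let $A$ be a uniform class and $B$ the next class under $\bP^\pi$. Compare the conditional law of $A$ given $B$ with the equal mixture of the uniform laws on $\pi$ and on $\mathcal L(B)$. Non-negativity of relative entropy gives
\[
\EI(\bP^\pi)+1\ge\E\Big[\mathbf 1\{A\in\mathcal L(B)\}\log\frac m{|\mathcal L(B)|}\Big]
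\ge\frac1m\sum_{D\in\cK}\Big[s_0(D)\log N+(s(D)-s_0(D))\log\frac Nh\Big].
\]
Each bracket lies in $[0,\log N]$. Replacing $1/m$ by $1/N$ therefore costs at most $(M/N)\log N\le2$. Replacing $h$ by $\log2N$ costs at most $1$.
\end{proof}

The second lemma samples a code with well-separated centers. The sampling probabilities must be exactly proportional to $\nu$, since a constant relative error would cost a multiple of $\log k$ bits.

\begin{lemma}\label{lem:random}
Let a cell system of radius $\alpha$ on $\Omega$ be given, with $0<\gamma\le k$ and $\beta>2\alpha$. Suppose that
\begin{equation}\label{eq:sparse}
\gamma\,\nu\{x\in\Omega:\angle(\theta(x),\bm u_C)\le\beta+\alpha\}\le\tfrac14\quad\text{for every cell }C .
\end{equation}
Then there is a function $q:\Omega\times V\to[0,1]$ such that
\begin{enumerate}
\item[{\rm(a)}] $q(x,y)=1$ if $\angle(\theta(x),g(y))<\beta/2-\alpha$;
\item[{\rm(b)}] $q(x,y)\ge1-4\gamma/(c(x,y)-2\alpha)^2$ if $c(x,y)>2\alpha$;
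\item[{\rm(c)}] with $n_0=\lceil\gamma\nu(\Omega)\rceil$,
\[
\EI_{\le2n_0}(\bP)\ge\E_\Omega\Big[q\log\frac{\gamma k}L+\rho\log L\Big]-\log\frac k{\nu(\Omega)}-8 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Selection.} Put $p_C=\gamma\nu(C)$. Two distinct cells conflict if their centers are at angle at most $\beta$. By \eqref{eq:sparse}, $p_C$ and the values $p_{C'}$ of the cells conflicting with $C$ sum to at most $\frac14$. So the product $z_C$ of $1-2p_{C'}$ over these conflicting cells is at least $\frac12$.

Mark each cell independently with probability $2p_C$. If $C$ is marked and no conflicting cell is marked, select $C$ with probability $1/(2z_C)$. Then no two selected cells conflict, and
\begin{equation}\label{eq:pair}
\Pr(C\text{ selected})=p_C,\qquad\Pr(C'\text{ selected}\mid C\text{ selected})\le4p_{C'}\quad(C'\ne C).
\end{equation}

\textbf{Decoding.} Assign each $y\in V$ to the selected cell whose center is nearest to $g(y)$, breaking ties in a fixed order. For $x\in C$, let $q(x,y)$ be the probability that $y$ is assigned to $C$, given that $C$ is selected.

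If $\angle(\bm u_C,g(y))<\beta/2$, every other selected center is farther from $g(y)$. This proves (a). For a system of the second kind, it also shows that each selected cell is assigned to itself, so $q\ge\rho$.

If $y$ is assigned to $C'\ne C$, then $|\langle\bm u_{C'},g(y)\rangle|\ge c(x,y)-\alpha$. Hence $|\langle\theta(x'),g(y)\rangle|\ge c(x,y)-2\alpha$ for all $x'\in C'$. Now \eqref{eq:spread} and \eqref{eq:pair} give (b).

\textbf{Level sets.} For each cell, independently of the selection, choose $t>0$ with density $|\{x\in C:\nu(x)>t\}|/\nu(C)$. Put $D_C=\{x\in C:\nu(x)>t\}$. For $x,y\in C$,
\[
\E\frac{\mathbf 1\{x,y\in D_C\}}{|D_C|}=\frac{\min\{\nu(x),\nu(y)\}}{\nu(C)} .
\]
The sets $D_C$ of the selected cells, with the assignment above, form a random code $\cK$, which may be empty. With $N_0=\gamma\nu(\Omega)$,
\begin{equation}\label{eq:means}
\E|\cK|=N_0,\qquad\E\sum_Ds(D)=N_0\,\E_\Omega q,\qquad\E\sum_Ds_0(D)\ge N_0\,\E_\Omega\rho .
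\end{equation}

\textbf{Averaging.} We claim that
\begin{equation}\label{eq:claim}
\EI_{\le2n_0}(\bP)+8\ge\E_\Omega[q\log N_0-(q-\rho)\log L].
\end{equation}
If $N_0<1$, the right side is non-positive. Otherwise, split $\cK$ into subfamilies of size $n_0$ and at most one smaller subfamily. Each is a code once the decoder values outside it are redirected to one fixed member. This does not decrease $s$ or $s_0$.

Apply Lemma~\ref{lem:code} to each subfamily, multiply by its size, and add. We use $\log\log2n_0\le\log L+2$, which follows from $n_0\le k^2$. For the smaller subfamily, of size $N'$, we use $N'\log(n_0/N')\le n_0$. The result is
\[
|\cK|\big(\EI_{\le2n_0}(\bP)+6\big)+n_0\ge\sum_{D\in\cK}\big[s(D)\log n_0-(s(D)-s_0(D))\log L\big].
\]
Taking expectations by \eqref{eq:means} and using $N_0\le n_0\le2N_0$ proves \eqref{eq:claim}. Finally, $\log N_0=\log(\gamma k)-\log(k/\nu(\Omega))$ and $q\le1$ give (c).
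\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:core}]
Part (ii) is Lemma~\ref{lem:random} for the singleton system.

For (i), take $\beta=\pi/4$ and $\gamma=U^2/1600$, with $U$ uniform on $(0,1)$. Use the given cell system when $\gamma\ge\alpha^2$, and the singleton system otherwise. The second case has probability at most $40\alpha$. By \eqref{eq:spread}, the mass in \eqref{eq:sparse} is less than $3$, so Lemma~\ref{lem:random} applies. Also $2n_0\le2\lceil k/1600\rceil\le k$.

We show that the mean of $q$ over $U$ is at least $\chi(c)$. If $c\ge0.97$, then $\arccos c<\pi/8-0.1$, so $q=1$. In general,
\[
q\ge1-16\gamma/c^2=1-(U/10c)^2\qquad(c>0).
\]
For singletons this follows from (b). For the given system it is trivial unless $c>4\sqrt\gamma\ge4\alpha$, and then $c-2\alpha\ge c/2$. Consequently the mean of $q$ is at least $20c/3$ for $c\le0.1$, and at least $1-1/(300c^2)$ for $c\ge0.1$. The latter function is concave and exceeds $1.02c$ at $c=0.1$ and at $c=0.97$.

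Now average (c) over $U$. Use $q\log\gamma\ge\log\gamma$ and $\E\log(1/\gamma)=\log1600+2\log e<14$.
\end{proof}

\section{General Transitional Probability Matrices}\label{sec:gen}

The following theorem contains \eqref{eq:main2}. It remains sharp when the number of classes is limited.

\begin{theorem}\label{the:gen}
\begin{enumerate}
\item[{\rm(i)}] For every $n$-by-$n$ TPM $\bP$ and $1\le k\le n$,
\[
\EI_{\le k}(\bP)\ge\frac1k\|\hP\|_{(k,2)}^2\,\ell(k)-22 .
\]
\item[{\rm(ii)}] For any $1=\sigma_1\ge\dots\ge\sigma_r>0$, there is a TPM $\bP$ on at most $r^4$ states such that these are the non-zero singular values of $\hP$ and, for every $k$,
\[
\EI_{\le k}(\bP)\le\max_{j\le\min\{k,r\}}\frac1j\|\hP\|_{(j,2)}^2\,\ell(j)+6 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We may assume $k\ge2$. Let the coordinates of $F$ be the first $k$ right singular vectors of $\hP$. Put $G(y)=\sum_xP_{yx}F(x)$. Let $g(y)$ be a unit vector with $\langle G(y),g(y)\rangle=\|G(y)\|_2$. By the Cauchy--Schwarz inequality,
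\[
\|\hP\|_{(k,2)}^2=\sum_{y:\,\omega_y>0}\frac1{\omega_y}\Big(\sum_xP_{yx}\langle F(x),g(y)\rangle\Big)^2
\le\sum_{x,y}P_{yx}\langle F(x),g(y)\rangle^2=k\,\E_{V_+}c^2 .
\]
Apply Proposition~\ref{pro:core}(i) to the singleton system on $V_+$. Then use $\chi(c)\ge c^2$ and $L-\log L\ge\ell(k)$.

(ii) For $r=1$ take a single state. For $r\ge2$, put $s_j=\sigma_j^2$, $s_{r+1}=0$, and $\delta_j=s_j-s_{j+1}$.

\textbf{The chain.} The states are the sources $1,\dots,r-1$, a set $T_x$ of $r^3$ states for each source $x$, and states $z_1,\dots,z_r$. Thus $n\le r^4$. A source $x$ moves to a uniform state of $T_x$ with probability $s_{x+1}$, and to $z_j$ with probability $\delta_j$ for $j\le x$. Every other state moves to $z_j$ with probability $\delta_j$ for $j\le r$.

The rows in $T_x$ contribute $s_{x+1}\bm e_x\bm e_x^\top$ to $\hP^\top\hP$. The row $z_j$ contributes $\delta_j$ times the averaging matrix on all states other than $1,\dots,j-1$. Hence $\hP^\top\hP=\sum_{j\le r}\delta_j\bE_j$, and \eqref{eq:nested} gives the required singular values.

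\textbf{The bound.} Let $\pi$ have $m\le k$ classes. Call a class active if more than a fraction $1/r$ of its states are sources. Let there be $a$ active and $b$ inactive classes. Then $a\le\min\{k,r-1\}$, and the active classes together contain fewer than $r^2$ states. Split each column $A$ of $\bP^\pi$ into three parts:
\begin{itemize}
\item $\bm t_1^A$ accounts for the steps to $z_1,\dots,z_r$;
\item $\bm t_2^A$ is zero for inactive $A$, and for active $A$ accounts for the steps to states of $\bigcup T_x$ in inactive classes;
\item $\bm t_3^A$ accounts for the remaining steps.
\end{itemize}
We have $\|\bm t_3^A\|_1\le1/r$. For inactive $A$, this holds because only sources reach $\bigcup T_x$. For active $A$, it holds because at most a fraction $1/r$ of each $T_x$ lies in active classes. Distinct classes contain distinct sources, so $\sum_A\|\bm t_2^A\|_1\le s_1+\dots+s_a$.

Let $3\bm Q_1$ be the law of the class of $z_J$, where $\Pr(J=j)=\delta_j$. Let $3\bm Q_2$ be uniform on the inactive classes, or arbitrary if $b=0$, and let $3\bm Q_3$ be uniform on all classes. Lemma~\ref{lem:upper} gives
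\[
\EI(\bP^\pi)\le\log3+\frac{4\log r}r+\frac{s_1+\dots+s_a}a\cdot\frac{a\log b}{a+b},
\]
where the last term is absent if $ab=0$. The first two terms sum to less than $4$.

It remains to show $a\log b/(a+b)\le\ell(a)+2$. Put $\Lambda=\log2a$ and $v=b\Lambda/a$. Then $\ell(a)+2=\Lambda+1-\log\Lambda\ge\Lambda/2$, and therefore
\[
\log b=\ell(a)+\log v\le\ell(a)+2+\frac v2\le(\ell(a)+2)\Big(1+\frac v\Lambda\Big)=(\ell(a)+2)\frac{a+b}a .\qedhere
\]
\end{proof}

\begin{remark}
The normalization is needed. A chain that sends every state to one fixed state has $\sigma_1(\bP)=\sqrt n$ and $\EIm=0$.
\end{remark}

For time-reversible chains, the same construction gives a bound that is linear in the eigenvalues.

\begin{corollary}\label{cor:rev}
Let $\bP$ satisfy detailed balance with respect to a positive vector, and let its eigenvalues be ordered by decreasing modulus. Then, for $1\le k\le n$,
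\[
\EI_{\le k}(\bP)\ge\frac{|\lambda_1|+\dots+|\lambda_k|}k\,\ell(k)-22 .
\]
\end{corollary}
\begin{proof}
Assume $k\ge2$. The symmetric matrix with entries $\sqrt{P_{yx}P_{xy}}$ is similar to $\bP$. Let the coordinates of $F$ be its first $k$ orthonormal eigenvectors. Let $\bm J$ be the diagonal matrix of the signs $\pm1$ of their eigenvalues, and put $g=\bm J\theta$ on $V_+$. Then $c$ is symmetric on $V_+\times V_+$, and the arithmetic--geometric mean inequality gives
\[
\sum_{j\le k}|\lambda_j|\le\sum_{x,y\in V_+}\sqrt{P_{yx}\nu(x)\,P_{xy}\nu(y)}\;c(x,y)\le k\,\E_{V_+}c .
\]
Apply Proposition~\ref{pro:core}(i) to the singleton system, using $\chi(c)\ge c$.
\end{proof}

\section{Symmetric Transitional Probability Matrices}\label{sec:sym}

By Theorem~\ref{the:gen}(ii), the loss of $\log\log k$ in $\ell(k)$ is unavoidable in general. Symmetry removes it, which gives \eqref{eq:main1}.

\begin{theorem}\label{the:sym}
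\begin{enumerate}
\item[{\rm(i)}] There is an absolute constant $C_0$ such that every symmetric $n$-by-$n$ TPM $\bP$ satisfies
\[
\EIm(\bP)\ge\frac1k\|\bP\|_{(k)}\log k-C_0\qquad(1\le k\le n).
\]
\item[{\rm(ii)}] Let $1=\sigma_1\ge\dots\ge\sigma_n\ge\sigma_{n+1}=0$. Then $\bH=\sum_j(\sigma_j-\sigma_{j+1})\bE_j$ is a symmetric TPM with singular values $\sigma_1,\dots,\sigma_n$. Every coarse-graining $\pi$ with $m$ classes satisfies
\[
\EI(\bH^\pi)\le\frac1{m'}\|\bH\|_{(m')}\log m'+2,\qquad m'=\min\{m,\lfloor n/2\rfloor+1\}.
\]
\end{enumerate}
\end{theorem}

The coarse-graining in (i) may have more than $k$ classes. To construct it, we distinguish two kinds of states. Near some states the embedding has appreciable mass. There we form cells that are rarely left, so that a class serves as both input and output. Near the other states the mass is tiny. There we can select many more codewords, and the surplus pays for the loss of $\log\log k$.

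In the next two lemmas a $k$-frame with $g=\theta$ on $V_+$ is given, and
\[
\beta=L^{-1/10},\qquad\gamma_*=2^{L^{1/4}} .
\]
All constants implicit in $O(\cdot)$ are absolute.

\begin{lemma}\label{lem:cells}
For $k$ larger than an absolute constant, there is a random partition $V_+=\Omega_1\cup\Omega_2$, with a cell system of the second kind and of radius $4\beta\le0.1$ on $\Omega_1$, such that
\begin{enumerate}
\item[{\rm(a)}] $\gamma_*\,\nu\{x'\in V_+:\angle(\theta(x),\theta(x'))\le\beta\}\le\frac14$ for every $x\in\Omega_2$;
\item[{\rm(b)}] if $x,y\in V_+$ and $\vartheta=\angle(\theta(x),\theta(y))\le\frac14$, then
\[
\Pr(x\in\Omega_1\text{ and }y\text{ is not in the cell of }x)=O(\vartheta L^{7/20}).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We measure the distance between states by the angle between their images under $\theta$. Call a state heavy if it violates the inequality in (a). Let $Z$ be a maximal set of heavy states with mutual distances greater than $2\beta$. The balls of radius $\beta$ around $Z$ are disjoint, and each has mass greater than $1/(4\gamma_*)$. By \eqref{eq:spread}, a ball of radius $\pi/4$ has mass at most $2$. So at most $8\gamma_*$ points of $Z$ lie within distance $\frac12$ of any state.

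Following \cite{CKR}, order $Z$ uniformly at random and choose $R$ uniformly in $[2\beta,4\beta]$. Put each $x\in V_+$ in the cell of the first $z\in Z$ within distance $R$, if there is one. That cell has center $\theta(z)$. Let $\Omega_1$ be the union of the cells. By maximality of $Z$ it contains every heavy state, which proves (a).

For (b), list $Z$ by increasing distance to the set $\{x,y\}$. The event in (b) requires that the first point in the random order to reach $x$ or $y$ reaches exactly one of them. For the $i$-th listed point to do so, $R$ must lie in an interval of length at most $\vartheta$. That point must also precede the first $i-1$ listed points in the random order. These independent events have probabilities at most $\vartheta/(2\beta)$ and $1/i$. Only points within distance $4\beta+\vartheta\le\frac12$ of $x$ matter. Summing over $i\le8\gamma_*$ gives $(\vartheta/2\beta)(1+\ln8\gamma_*)=O(\vartheta L^{7/20})$.
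\end{proof}

\begin{lemma}\label{lem:w}
For $x\in V_+$ and $y\in V$, put
\[
w(x,y)=\frac{2|\langle F(x),F(y)\rangle|}{\nu(x)+\nu(y)} .
\]
Then every TPM $\bP$ satisfies $\EIm(\bP)\ge L\,\E_{V_+}w-O(1)$.
\end{lemma}
\begin{proof}
Note that $0\le w\le c\le1$. Thus bounded $k$ is covered by the $O(1)$ term, and we may assume that $k$ is large. Fix an outcome of Lemma~\ref{lem:cells} and put $\eta=\beta^2/20$. Define
\begin{align*}
G_1&=\chi(c)(L-\log L)+\rho\log L&&(x\in\Omega_1),\\
G_2&=(1-\eta)\chi(c)(L-\log L)+\eta\,\mathbf 1\{c>\cos(\beta/2)\}\,(L-\log L+L^{1/4})&&(x\in\Omega_2).
\end{align*}
For each non-empty $\Omega_i$,
\begin{equation}\label{eq:two}
\EIm(\bP)\ge\E_{\Omega_i}G_i-\log\frac k{\nu(\Omega_i)}-O(1).
\end{equation}
For $i=1$ this is Proposition~\ref{pro:core}(i), since $\beta\log L=O(1)$. For $i=2$, average part (i) for singletons and part (ii) with $\gamma=\gamma_*$, with weights $1-\eta$ and $\eta$.

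Let $G=G_i$ on $\Omega_i\times V$. Average \eqref{eq:two} with weights $\nu(\Omega_i)/k$. The logarithmic terms form an entropy of at most one bit, so $\EIm(\bP)\ge\E_{V_+}G-O(1)$. It therefore suffices to show, for each fixed pair $(x,y)$, that the mean of $G(x,y)$ over the random partition is at least $wL-O(1)$.

\textbf{Case 1:} $x\in\Omega_2$.
If $c>\cos(\beta/2)$, then $\chi(c)=1$ and
\[
G_2=L-\log L+L^{1/20}/20\ge L .
\]
Otherwise $c\le1-\beta^2/10$. For large $k$ we have $(1-\eta)(L-\log L)\ge(1-\beta^2/10)L$. Hence $G_2\ge\chi(c)(1-\beta^2/10)L\ge cL$, by either branch of the definition of $\chi$. So $G_2\ge wL$ always.

\textbf{Case 2:} $x\in\Omega_1$.
If $c<0.97$, then $G_1\ge1.02c(L-\log L)\ge wL$. If $c\ge0.97$, then
\[
G_1=L-(1-\rho)\log L,
\]
which is at least $wL$ when $1-w\ge(\log L)/L$.

There remain the pairs with $1-w<(\log L)/L$. For them $y\in V_+$, and
\[
\angle(\theta(x),\theta(y))\le2\sqrt{1-w},\qquad
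\big(\sqrt{\nu(x)}-\sqrt{\nu(y)}\big)^2\le(1-w)(\nu(x)+\nu(y)).
\]
The second inequality gives $1-\min\{1,\nu(y)/\nu(x)\}\le3\sqrt{1-w}$. By Lemma~\ref{lem:cells}(b), the mean of $\mathbf 1\{x\in\Omega_1\}(1-\rho)\log L$ is then
\[
O\big(L^{7/20}\sqrt{(\log L)/L}\,\log L\big)=O(1).
\]
Together with Case 1, this shows that the mean of $G(x,y)$ is at least $wL-O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:sym}]
(i) Take any $k'\ge2$ eigenvalues $\lambda_j$ of $\bP$ of the same sign, counting zero as positive. Let the coordinates of $F$ be corresponding orthonormal eigenvectors. Both $P_{yx}$ and $w(x,y)$ are symmetric in $x,y\in V_+$, so
\[
k'\,\E_{V_+}w=\sum_{x,y\in V_+}P_{yx}\frac{\nu(x)+\nu(y)}2\,w(x,y)
=\sum_{x,y}P_{yx}|\langle F(x),F(y)\rangle|\ge\sum_j|\lambda_j| .
\]
By Lemma~\ref{lem:w}, $\EIm(\bP)$ is at least the mean of these $|\lambda_j|$ times $\log k'$, minus $O(1)$. This is trivially true for $k'=1$ as well.

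Now split the $k$ eigenvalues of largest modulus by sign, into groups of sizes $k_+$ and $k_-$. Average the bounds for the non-empty groups with weights $k_\pm/k$. Replacing $\log k_\pm$ by $\log k$ costs at most $\sum_\pm(k_\pm/k)\log(k/k_\pm)\le1$.

(ii) The first assertion follows from \eqref{eq:nested}. Put $h=\lfloor n/2\rfloor+1$. In column $x$ of $\bH$, the terms with $j\le\min\{x,h\}$ are multiples of uniform laws on at least $n/2$ states. Their sum is at most $2/n$ in every entry. The other terms have total mass $\sigma_{\min\{x,h\}+1}$.

Split each column of $\bH^\pi$ into the corresponding parts $\bm t_1^A$ and $\bm t_2^A$. Take $\bm Q_1(B)=|B|/(2n)$ and $\bm Q_2(B)=1/(2m)$. Lemma~\ref{lem:upper} applies with $b_1=4$ and $b_2=2m\le4m'$, and gives
\[
\EI(\bH^\pi)\le2+\frac{\log m'}m\sum_A\|\bm t_2^A\|_1 .
\]
The smallest elements of the classes are distinct. Therefore
\[
\frac1m\sum_A\|\bm t_2^A\|_1\le\frac1m\sum_{i\le m}\sigma_{\min\{i,h\}}\le\frac1{m'}\|\bH\|_{(m')} .\qedhere
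\]
\end{proof}

\section{Causal Emergence}\label{sec5}\label{sec:ce}

The amount of causal emergence is $\EIm(\bP)-\EI(\bP)$. The second term is directly computable, so Theorems~\ref{the:gen} and~\ref{the:sym} give lower bounds on emergence that need neither a search nor a cut-off. We now turn to the two other roles proposed for singular values in \cite{Zhang,WDW}.

\subsection{Dynamical Reversibility}

Zhang \textit{et al.} call $\Gamma_p=\sum_j\sigma_j(\bP)^p$ the approximate dynamical reversibility of $\bP$. The next theorem proves their conjecture \cite[Section 2.2.1]{Zhang}. The additional term is a non-negative multiple of the degeneracy $\log n-H(Y)$.

\begin{theorem}\label{the:zhang}
Let $\bP$ be an $n$-by-$n$ TPM, let $X$ be uniform, and let $Y$ be the next state. For $0<p\le2$,
\[
\EI(\bP)+\frac p2\big(\log n-H(Y)\big)\le\log\Gamma_p .
\]
In particular, $\EI(\bP)\le\log\Gamma_p$.
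\end{theorem}
\begin{proof}
Delete the zero rows of $\bP$, and put $\bm M=\bP\bP^\top$ and $\bm W=\mathrm{diag}(\omega_y)$. Since $\|\hP\|_2\le1$, we have $\bm M\preceq\bm W$. The function $t\mapsto t^{p/2-1}$ reverses the order of positive definite matrices \cite[Chapter V]{Bhatia}. Hence
\[
\Gamma_p=\lim_{\tau\downarrow0}\mathrm{tr}\big(\bm M(\bm M+\tau\bm I)^{p/2-1}\big)
\ge\mathrm{tr}\big(\bm M\bm W^{p/2-1}\big)
=\E\Big[\frac{nP_{YX}}{\omega_Y}\,\omega_Y^{p/2}\Big].
\]
Take logarithms and apply Jensen's inequality. Since $\Pr(Y=y)=\omega_y/n$, we have $\E\log(nP_{YX}/\omega_Y)=\EI(\bP)$ and $\E\log\omega_Y=\log n-H(Y)$.
\end{proof}

Letting $p\downarrow0$ recovers the known bound $\EI(\bP)\le\log\mathrm{rank}\,\bP$. See \cite{Lavi} for sharp rank bounds on mutual information.

\subsection{Optimal Classification Number}

The standard part of the dual-valued EI of \cite{WDW} is the EI of the standard part. A coarse-graining of a DTPM that is optimal in the lexicographic order must therefore attain $\EIm(\bP_\rs)$. The next theorem shows that dual-valued norms cannot locate its number of classes, even approximately.

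\begin{theorem}\label{the:number}
For all large $n$ there is a symmetric $n$-by-$n$ TPM $\bS$ with the following property. For every symmetric DTPM $\bP$ with standard part $\bS$, there is a symmetric DTPM $\bH$ such that
\begin{enumerate}
\item[{\rm(i)}] $\|\bH\|=\|\bP\|$ for the dual continuation of every unitarily invariant norm;
\item[{\rm(ii)}] every optimal classification number is $O(\sqrt n\log n)$ for $\bH_\rs$ and $\Omega(n/\log^3n)$ for $\bS$;
\item[{\rm(iii)}] for each $m$, one of the matrices $\bm M\in\{\bS,\bH_\rs\}$ satisfies
\[
\EI(\bm M^\pi)\le\EIm(\bm M)-\tfrac12\log n+4\log\log n+O(1)
\]
for all coarse-grainings $\pi$ with exactly $m$ classes.
\end{enumerate}
\end{theorem}

We first extend the extremal matrices of Theorem~\ref{the:sym}(ii) to dual numbers. This also shows that infinitesimal parts cannot improve the guarantee \eqref{eq:main1}.

\begin{lemma}\label{lem:dual}
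For every symmetric DTPM $\bP$, there is a symmetric DTPM $\bH$ satisfying Theorem~{\rm\ref{the:number}(i)}, whose standard part is the matrix of Theorem~{\rm\ref{the:sym}(ii)} for the singular values of $\bP_\rs$.
\end{lemma}
\begin{proof}
Let $\sigma_j(t)$ be the singular values of $\bP_\rs+t\bP_\ri$. Their partial sums are convex in $t$, so the right derivatives $\sigma_j'$ at zero exist. For small $t\ge0$ the matrix is a symmetric TPM, so $\sigma_1(t)=1$. Thus the dual numbers $a_j=\sigma_j(0)+\sigma_j'\epsilon$ satisfy $1=a_1\ge\dots\ge a_n\ge a_{n+1}=0$, and $\bH=\sum_j(a_j-a_{j+1})\bE_j$ is a symmetric DTPM.

By \eqref{eq:nested}, for small $t\ge0$ the singular values of $\bH_\rs+t\bH_\ri$ are $\sigma_j(0)+t\sigma_j'=\sigma_j(t)+o(t)$. A unitarily invariant norm is a Lipschitz function of the singular values. Its value and its right derivative at $t=0$ therefore agree for the two matrices.
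\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:number}]
Put $h=\lceil\log^2n\rceil$, $N=\lfloor(n-\sqrt n)/(h+1)\rfloor$, and $K=n-N(h+1)+1$. Then $K=\sqrt n+O(\log^2n)$. The chain $\bS$ has $K-1$ absorbing states, $N$ hubs, and a set $T_i$ of $h$ states for each hub $i$. The transition probability between hub $i$ and each state of $T_i$ is $1/h$ in both directions. With the remaining probability $1-1/h$, a state of $\bigcup T_i$ moves to a uniform state of $\bigcup T_i$.

This TPM is symmetric and has $K$ closed classes, so $\sigma_1=\dots=\sigma_K=1$. The transitions involving hubs form a matrix of spectral norm $h^{-1/2}$, and the rest has rank $K$. Hence $\sigma_{K+1}\le1/\log n$. Let $\bH$ be given by Lemma~\ref{lem:dual}, so that (i) holds.

The hubs, taken as singletons and with $T_i$ decoded to hub $i$, form a code with $s\equiv1$. Lemma~\ref{lem:code} gives
\[
\EIm(\bS)\ge\ell(N)-4\ge\log n-3\log\log n-O(1).
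\]
A coarse-graining with $m$ classes has EI at most $\log m$. This proves (ii) for $\bS$. It also proves (iii), with $\bm M=\bS$, when $m<2K\log n$.

The partition $\{1\},\dots,\{K-1\},\{K,\dots,n\}$ reduces $\bH_\rs$ to the identity, so $\EIm(\bH_\rs)\ge\log K\ge\frac12\log n$. Suppose $m\ge2K\log n$. In Theorem~\ref{the:sym}(ii) we then have $m'\ge K\log n$, and
\[
\frac1{m'}\|\bH_\rs\|_{(m')}\le\frac K{m'}+\frac1{\log n}\le\frac2{\log n}.
\]
So every coarse-graining of $\bH_\rs$ with $m$ classes has EI at most $4$. This proves (ii) for $\bH_\rs$ and the remaining case of (iii).
\end{proof}

\begin{remark}
Theorem~\ref{the:number} concerns rules that are to work for all chains, with optimality measured by EI. It does not contradict the experiment in \cite{WDW}, which recovers the planted groups of one particular chain.
\end{remark}

\section{Conclusions}\label{sec:con}

We have determined the effective information that singular values guarantee under coarse-graining, up to an absolute additive constant, for symmetric chains and for general chains. Table~\ref{tab:sum} lists the bounds. They suggest a gap-free choice of scale: take the $k$ that maximizes $\frac1k\|\hP\|_{(k,2)}^2\ell(k)$. At most $k$ classes then achieve that value up to $22$ bits, and no function of these singular values can guarantee more than $6$ bits beyond it. The optimal classification number of an individual chain, however, is not determined by its singular values or by their infinitesimal parts.

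Two limitations remain. The constants have not been optimized, and $C_0$ is large, so the lower bounds are not numerical certificates for small chains. Also, as in \cite{Hoel,WDW}, we allow every partition as a coarse-graining. The corresponding problem for partitions that must approximately commute with the dynamics is not addressed here.

\begin{table}[htpb]
\centering
\renewcommand{\arraystretch}{1.7}
\caption{Singular Values and Effective Information}\label{tab:sum}
\medskip
\begin{tabular}{|c|c|c|}
\hline
\textbf{Chains} & \textbf{Theorems} & \textbf{Bounds}\\
\hline
All & Theorem~\ref{the:gen} & $\EI_{\le k}\ge\frac1k\|\hP\|_{(k,2)}^2\,\ell(k)-22$\\
\hline
Time-reversible & Corollary~\ref{cor:rev} & $\EI_{\le k}\ge\frac1k\sum_{j\le k}|\lambda_j|\,\ell(k)-22$\\
\hline
Symmetric & Theorem~\ref{the:sym} & $\EIm\ge\frac1k\|\bP\|_{(k)}\log k-C_0$\\
\hline
All & Theorem~\ref{the:zhang} & $\EI\le\log\sum_j\sigma_j^p\quad(0<p\le2)$\\
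\hline
\end{tabular}
\end{table}

\end{document}
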